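\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{Learning Benign Autoencoders:\\ The Compressibility Dimension Determines the Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A benign autoencoder maximizes a non-convex quality score among unbiased encoder-decoder pairs. Its output lies on a manifold of dimension $\nu$, the compressibility dimension, even when the data fill $\R^L$. Existing theory takes the data distribution as known. We determine what it costs to learn the autoencoder from $n$ observations. For a generic smooth score with $1\le\nu<L$, the minimax regret is $n^{-2/(\nu+2)}$ up to logarithms, with no assumption on the data beyond boundedness. The upper bound comes from a general principle. If the codebooks from $O(\log n)$ independent runs of \emph{any} training procedure are merged and then calibrated in one pass, the expected \emph{training} score is attained \emph{out of sample}, up to $O(K\log^4 n/n)$ for $K$ codewords per run. This bound is dimension-free and needs no convexity or margin condition. It extends to general reconstruction losses, and hence to Bayesian persuasion with smooth preferences on an arbitrary state space.
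\end{abstract}

\section{Introduction}

Encoder-decoder models are routinely trained on samples far too small to estimate a distribution in the ambient dimension. The usual explanation is that the data lie near a low-dimensional manifold. Malamud, Xu, and Didisheim \cite{MXD} found a different source of low dimensionality. They consider the unbiased autoencoder whose output maximizes a quality score $W$, and call it \emph{benign}. Its output lies on a manifold whose dimension, the \emph{compressibility dimension}, is bounded by the number of non-negative eigenvalues of the Hessian of $W$. The bottleneck thus comes from the objective, and the data may have a density on $\R^L$.

That theory assumes a known data distribution, so it does not say whether a small compressibility dimension makes learning easier. There is reason to doubt it. The optimal encoder is a function of all $L$ coordinates, and it depends on a distribution that can in general be estimated only at the rate $n^{-1/L}$ in Wasserstein distance. Moreover, with a known distribution, extra capacity can never hurt, whereas it does hurt in some of the experiments of \cite{MXD}.

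In this paper, we prove that the compressibility dimension $\nu$ is the statistical dimension of the problem. A single learner, which does not know $\nu$, comes within $n^{-2/(\nu+2)}$ of the optimal score, up to logarithms. No learner can do better in the worst case once the Hessian has $\nu$ positive eigenvalues and a negative one at some point. For a class of scores that contains all quadratic ones, the rate is attained in polynomial time with a constant that depends on neither $L$ nor $\nu$.

The main step is to bring the statistical price of $K$ codewords down from the familiar $\sqrt{K/n}$, which would give the wrong exponent $2/(\nu+4)$, to $K/n$. We do so by putting overfitting to use. A training run can beat the current codebook on its own sample only if its codewords improve on that codebook for a comparable part of the population. Since the encoder sees an observation before it chooses a code, it can collect this improvement by using both codebooks. After logarithmically many merges, almost nothing remains of the gap between training and test scores.

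\section{Background}

The problem of \cite{MXD} is a form of Bayesian persuasion \cite{KG}. For a known distribution, its geometry and duality are studied in \cite{MS,DK,KX,KS}, and the cost of restricting the number of messages in \cite{AT}. Persuasion with an unknown prior has been studied with finitely many states and actions \cite{ZIX,LL,BBC}. The sampling scheme of \cite{DX} allows a large state space, but it has finitely many actions and draws fresh samples for every signal. We know of no earlier minimax rate for the problem of \cite{MXD}.

For $W(a)=|a|^2$ and $K$ codes, the problem is $K$-means. Dimension-free bounds on the excess distortion of order $\sqrt{K/n}$, up to logarithms, are known \cite{BDL,FMN}. The order $n^{-1/2}$ cannot be improved by a learner confined to $K$ codewords \cite{BLL}, while the order $1/n$ holds under margin conditions \cite{Lev}. A non-convex score brings a difficulty that $K$-means does not have: refining an encoder can lower its score, so the cells must also have the right means. Chart autoencoders achieve a rate of the same form as ours when the data themselves lie on a manifold \cite{LHLL}. Closer in spirit is the fact that empirical optimal transport adapts to the simpler of its two marginals \cite{HSM}.

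Our proofs borrow several ideas. That fast rates can be bought by leaving the comparison class is known from aggregation \cite{Aud} and from learning with abstention \cite{BZ}. The closest precedent for our merging step is \cite{BGIKM}, where choosing the better of two random experts yields bounded regret in online learning. Our calibration step is a primal-dual allocation rule of the kind developed in \cite{AD}. Our entropy estimate combines Maurey's sampling argument \cite{Pis} with the dual Sudakov inequality \cite{PT}, in the way that entropy numbers multiply under composition. The lower bound follows Assouad's method \cite{Ass}.

\section{Preliminaries on Autoencoders}

The data $X$ have an unknown distribution $p$ on the closed unit ball $B\subset\R^L$. The score $W:B\to\R$ is known and has a $\Lambda$-Lipschitz gradient, with $\Lambda>0$. An \emph{encoder} $\cE(dz|x)$ is a Markov kernel from $B$ to a standard Borel code space. It produces a code $Z$, which the unbiased decoder maps to $\cD(Z)=\E[X|Z]$. Following \cite{MXD}, we define
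\[
J(\cE,p)=\E\big[W(\E[X|Z])\big],\qquad V(p)=\sup_{\cE}J(\cE,p).
\]
We write $V_K(p)$ for the supremum over encoders with at most $K$ codes.

The joint laws of $(X,A)$ with $X\sim p$ and $\E[X|A]=A$ form a weakly compact set, so $V(p)$ is attained. A maximizer is a \emph{benign autoencoder}, and the support $\Xi$ of its output is an \emph{optimal feature manifold}. As in \cite{MXD}, $\nu_+(H)$ is the number of non-negative eigenvalues of a symmetric matrix $H$. All maps are assumed measurable, and $n\ge100$ throughout.

\section{Learning the Optimal Encoder}

\begin{definition}[Learner and regret]
A learner maps $n$ independent observations from $p$, and possibly internal randomness, to an encoder $\hat\cE$. Its regret is
\[
\Reg_n(p)=V(p)-\E\,J(\hat\cE,p).
\]
Here $J(\hat\cE,p)$ is computed on a new observation, with the trained encoder held fixed.
\end{definition}

The definition concerns the encoder because the decoder is easy to learn.\footnote{Suppose the encoder has $M$ codes, with probabilities $q_i$. Among $n$ further observations, let $n_i$ receive code $i$, and let $\hat\cD(i)$ be their mean, or $0$ if $n_i=0$. Given $n_i\ge1$, this mean is unbiased with variance at most $1/n_i$. Since $\E[q_i/(n_i+1)]\le1/n$, we get $\E|\hat\cD(Z)-\cD(Z)|^2\le2M/n$, and the expected score changes by at most $(\Lambda+|\nabla W(0)|)M/n$.}

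\subsection{Examples}

{\bf Quadratic Scores.} Let $W(a)=a^\top Ha/2$ and $\Lambda=\|H\|$. If $\Pi$ projects onto the span of the eigenvectors with positive eigenvalues, then
\begin{equation}\label{split}
a\mapsto W(a)-\tfrac\Lambda2|\Pi a|^2\quad\text{is concave on }B.
\end{equation}

{\bf A Critic with a Narrow First Layer.} Let $W(a)=W_1(\Pi a)-W_2(a)$, where $\Pi$ is an orthogonal projection, $W_1$ is any smooth network, and $W_2$ is a smooth convex penalty. Then \eqref{split} holds once $\Lambda$ bounds the Hessians of both $W$ and $W_1$.

{\bf General Losses and Persuasion.} The decoder may minimize a smooth, strongly convex loss other than the squared error, and the score may depend on the data as well as on the output. This is Bayesian persuasion, with the decoder as the receiver. Theorems \ref{transfer} and \ref{oracle} below hold in this generality; see Appendix \ref{relax}.

\subsection{Solution}

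A \emph{training procedure} is any rule, possibly randomized, that partitions $m$ observations into non-empty groups. It may be an exhaustive search, a local search, or a neural network with a discrete bottleneck. If it forms $N$ groups with sizes $m_i$ and centroids $a_i$, its \emph{training score} is
\[
T=\sum_{i=1}^N\frac{m_i}{m}\,W(a_i).
\]
The number $N$ may depend on the data. The following algorithm turns any such procedure into a learner.

\medskip\noindent{\bf Algorithm (Merge and calibrate).} Let $R=\lceil8\log n\rceil$ and $m=\lfloor n/(R+1)\rfloor$. Take $R+1$ disjoint blocks of $m$ observations.
\begin{enumerate}
\item Run the procedure independently on each of the first $R$ blocks. List all resulting centroids as $a_1,\dots,a_M$, and set $y_i=a_i$.
\item Let $X_1,\dots,X_m$ be the last block. For $t=1,\dots,m$, use the current $y_i$ to define
\begin{equation}\label{rule}
e_t(x)=\arg\max_{i\le M}\Big\{W(a_i)+\ip{\nabla W(a_i)}{x-a_i}+\tfrac\Lambda2\big(|x-y_i|^2-|x-a_i|^2\big)\Big\},
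\end{equation}
with ties going to the lowest index. Assign $X_t$ to the code $i=e_t(X_t)$, and reset $y_i$ to the mean of the points of this block assigned to $i$ so far.
\item Return the encoder $\hat\cE(i|x)=\frac1m\#\{t:e_t(x)=i\}$.
\end{enumerate}

When $y_i=a_i$ for all $i$, rule \eqref{rule} is the Bregman projection of \cite{MXD} onto the codebook. The extra term steers each cell's mean back toward its codeword.

\begin{theorem}[The training score is attained out of sample]\label{transfer}
There is an absolute constant $C_1$ such that, for every $L$, $W$, $p$, and every training procedure,
\[
\E\,J(\hat\cE,p)\ \ge\ \E[T]-C_1\Lambda\,\E[N]\,\frac{\log^4n}{n}.
\]
Here $T$ and $N$ refer to one run on $m$ independent observations from $p$.
\end{theorem}

The theorem tells us how to train: charge a fixed price for each codeword. The \emph{penalized learner} is the algorithm above with the procedure that maximizes $T-\tau N$ over all partitions, where $\tau=2C_1\Lambda\log^4n/n$.

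\begin{theorem}[Oracle inequality]\label{oracle}
There is an absolute constant $C$ such that, for every $L$, $W$, and $p$, the penalized learner satisfies
\[
\Reg_n(p)\ \le\ \inf_{K\ge1}\Big\{V(p)-V_K(p)+C\Lambda K\,\frac{\log^4n}{n}\Big\}.
\]
\end{theorem}

The first term is controlled by the size of the optimal feature manifold. This is how the compressibility dimension enters.

\begin{theorem}[Upper bounds]\label{upper}
There is an absolute constant $C$ for which the following hold.

(i) Suppose that some optimal feature manifold $\Xi$ for $p$ can be covered by at most $\Gamma r^{-\nu}$ balls of radius $r$, for every $r\in(0,1]$. Then the penalized learner satisfies
\[
\Reg_n(p)\le C\Lambda\big(\Gamma\log^4n/n\big)^{2/(\nu+2)}.
\]

(ii) If $W$ is $C^2$ and $\nu_+(D^2W)\le\nu$ on $\Xi$, the hypothesis of (i) holds for some $\Gamma$. If $\nu_+(D^2W)\le\nu$ on all of $B$, then $\Gamma$ depends only on $W$.

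(iii) If \eqref{split} holds for an orthogonal projection $\Pi$ of rank $\nu\ge1$, there is a learner with
\[
\sup_p\Reg_n(p)\le C\Lambda\big(\log^4n/n\big)^{2/(\nu+2)}.
\]
It uses $O(n^2L)$ arithmetic operations and $O(n)$ evaluations of $W$, $\nabla W$, and $\Pi$.
\end{theorem}

A single saddle of the score forces this exponent.

\begin{theorem}[Lower bound]\label{lower}
Let $W$ be $C^2$. Suppose that, at some interior point of $B$, its Hessian has at least $\nu\ge1$ strictly positive eigenvalues and at least one strictly negative eigenvalue. There is a $c=c(W)>0$ such that every learner satisfies
\[
\sup_p\Reg_n(p)\ge c\,n^{-2/(\nu+2)}.
\]
The supremum may be restricted to distributions with a $C^\infty$ density.
\end{theorem}

Theorems \ref{upper} and \ref{lower} together give the minimax rate.

\begin{corollary}\label{minimax}
Let $W$ be $C^2$ and $\nu=\max_{a\in B}\nu_+(D^2W(a))$. Suppose that $1\le\nu<L$ and that the Hessian has $\nu$ strictly positive eigenvalues somewhere. Then
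\[
c(W)\,n^{-2/(\nu+2)}\ \le\ \inf_{\rm learners}\ \sup_p\ \Reg_n(p)\ \le\ C(W)\,\big(\log^4n/n\big)^{2/(\nu+2)}.
\]
\end{corollary}

The strict positivity requirement is generic. It is open in $C^2(B)$, and adding a small positive multiple of $|a|^2$ to $W$ enforces it without changing $\nu$. Accuracy $\epsilon$ therefore takes about $\epsilon^{-1-\nu/2}$ observations, whatever the intrinsic dimension of the data.

\section{Implications for Experiments}

In several experiments of \cite{MXD}, performance first improves and then deteriorates as the bottleneck widens. Our results give a finite-sample mechanism for such a curve, with capacity measured by resolution. Resolving the feature manifold to scale $\delta$ takes about $\delta^{-\nu}$ codes, and Theorem \ref{oracle} then bounds the regret by $\delta^2+1/(n\delta^\nu)$, up to constants and logarithms. The second term is a real cost. On the distributions of Appendix \ref{sec-lower}, any learner that resolves the benign coordinates to a scale $\delta\ll n^{-1/(\nu+2)}$ loses a multiple of $\min\{1,1/(n\delta^\nu)\}$. An encoder that knows $p$ achieves the same resolution with a loss of only $O(\delta^2)$. We report no new experiments.

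\section{Discussion}

{\bf Limitations.} Our bounds hold in expectation, for bounded data and smooth scores, and they differ by a power of $\log n$. The constant $\Gamma$ in Theorem \ref{upper}(ii) can depend on $L$ through $W$. Corollary \ref{minimax} excludes $\nu=L$, although Theorems \ref{transfer}--\ref{upper} still apply there. Outside the class \eqref{split}, we give no efficient way to maximize the training score. Theorem \ref{transfer} does, however, preserve whatever score a heuristic reaches.

{\bf Conclusion.} The compressibility dimension was introduced to describe the geometry of an optimal representation. It also determines how much data is needed to learn one. A suitable objective can thus remove the curse of dimensionality even when the data have no low-dimensional structure.

\appendix

\section{Introduction}

The proofs are organized as follows.
\begin{itemize}
\item Appendix \ref{relax} introduces a general model, replaces its score by concave lower bounds, and states the general form of Theorems \ref{transfer} and \ref{oracle}.
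\item Appendix \ref{sec-main} proves that statement.
\item Appendix \ref{sec-upper} proves Theorem \ref{upper}.
\item Appendix \ref{sec-lower} proves Theorem \ref{lower}.
\end{itemize}
We write $\mu f=\int f\,d\mu$, and $\Delta(F)$ for the probability measures on $F$. Derivatives are measured in operator norm, and $0/0=0$.

\section{Relaxation of the Problem}\label{relax}

\subsection{Generalized Unbiasedness Constraints}

Let $\cX$ be a standard Borel space, and let $\bar W(\mu)$ be the score of a code whose posterior is $\mu\in\Delta(\cX)$. An encoder with code probabilities $q_i$ and posteriors $\mu_i$ has score $J(\cE,p)=\sum_iq_i\bar W(\mu_i)$, and $V_K(p)$ is defined as before. The training score is $T=\sum_i(m_i/m)\bar W(\hat\mu_i)$, where $\hat\mu_i$ is the empirical distribution of group $i$.

\begin{assumption}\label{ass}
There are a constant $\kappa\ge1$, a convex subset $\Theta$ of a Euclidean space, a map $\theta(\cdot):\Delta(\cX)\to\Theta$ whose values we call \emph{prototypes}, a real function $u_\theta(x)$, and a Euclidean vector function $\phi_\theta(x)$, such that:
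\begin{itemize}
\item[(A1)] For every $\mu$, we have $\mu\phi_{\theta(\mu)}=0$ and $\bar W(\mu)=\mu u_{\theta(\mu)}$.
\item[(A2)] For every $\mu$ and every prototype $\theta$,
\[
\bar W(\mu)\ge Q_\theta(\mu):=\mu u_\theta-\tfrac12|\mu\phi_\theta|^2
\qquad\text{and}\qquad|\theta(\mu)-\theta|\le\kappa|\mu\phi_\theta|.
\]
\item[(A3)] On $\Theta\times\cX$, the functions $u,\phi$ and their first two $\theta$-derivatives are bounded by $\kappa$.
\end{itemize}
\end{assumption}

\begin{lemma}\label{models}
Assumption \ref{ass} holds in the following two cases.

(a) $\bar W(\mu)=W(\int x\,d\mu)$ on $\cX=B$, with $\Lambda=1$, $W(0)=0$, and $\nabla W(0)=0$. Here $\kappa=3$.

(b) $\bar W(\mu)=\int W(a(\mu),x)\,d\mu$, where $a(\mu)$ solves $\int G(a,x)\,d\mu=0$. We assume that this equation has a solution in $B$ for every $\mu$, that $W$ and $G:B\times\cX\to\R^L$ are bounded by $\kappa_0$ together with their first three $a$-derivatives, and that $\ip{h}{D_aG\,h}\ge|h|^2/\kappa_0$ for all $h$. Here $\kappa$ depends only on $\kappa_0$.
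\end{lemma}

\begin{proof}
(a) For $\theta=(a,g,c)\in B\times B\times[-1,1]$, set $u_\theta(x)=c+\ip gx$ and $\phi_\theta(x)=x-a$. For $\mu$ with mean $a$, set
\[
\theta(\mu)=\big(a,\ \nabla W(a),\ W(a)-\ip{\nabla W(a)}a\big).
\]
Conditions (A1) and (A3) are immediate, and the first part of (A2) is Taylor's inequality. The three components of $\theta(\mu)$ are Lipschitz in $a$ with constants $1$, $1$, and $2$, which gives the second part.

(b) For $\theta=(a,\lambda)\in B\times\kappa_0^2B$ and a constant $\omega\ge1$, set
\[
u_\theta(x)=W(a,x)-\ip\lambda{G(a,x)},\qquad\phi_\theta(x)=\omega\,\big(G(a,x),\nabla_au_\theta(x)\big).
\]
Let $\theta(\mu)=(a',\lambda')$, where $a'=a(\mu)$ and $(\mu D_aG(a',\cdot))^\top\lambda'=\mu\nabla_aW(a',\cdot)$. Then $|\lambda'|\le\kappa_0^2$, and (A1) holds. For any $\theta=(a,\lambda)$, strong monotonicity gives $|a'-a|\le\kappa_0|\mu G(a,\cdot)|$. With $C=C(\kappa_0)$,
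\[
\bar W(\mu)=\mu u_{(a',\lambda)}\ge\mu u_\theta-|\mu\nabla_au_\theta|\,|a'-a|-C|a'-a|^2.
\]
This is at least $Q_\theta(\mu)$ for a large enough $\omega=\omega(\kappa_0)$. Finally,
\[
(\mu D_aG(a',\cdot))^\top(\lambda'-\lambda)=\mu\nabla_au_{(a',\lambda)},
\]
so $|\lambda'-\lambda|\le\kappa_0|\mu\nabla_au_\theta|+C|a'-a|$. This proves (A2), and (A3) follows from the derivative bounds.
\end{proof}

Case (b) is a bounded version of the generalized model in the appendix of \cite{MXD}. It requires no regularity in $x$.

\subsection{Codebooks and Prices}

For a prototype $\theta$ and a vector $\beta$, define the \emph{price}
\[
\ell_{\theta,\beta}(x)=u_\theta(x)-\ip\beta{\phi_\theta(x)}+\tfrac12|\beta|^2.
\]
We have $|\ell_{\theta,\beta}|\le3\kappa^2$ whenever $|\beta|\le\kappa$. Completing the square gives
\begin{equation}\label{square}
\mu\ell_{\theta,\beta}=Q_\theta(\mu)+\tfrac12|\beta-\mu\phi_\theta|^2.
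\end{equation}
A \emph{codebook} is a list $S=(\theta_1,\dots,\theta_M)$ of prototypes. For $\beta=(\beta_1,\dots,\beta_M)$ and an encoder $\cE$ with codes $1,\dots,M$, define
\[
\psi_{S,\beta}=\max_i\ell_{\theta_i,\beta_i},\qquad
V_S(p)=\inf_\beta\,p\psi_{S,\beta},\qquad
J_S(\cE,p)=\sum_iq_iQ_{\theta_i}(\mu_i).
\]
By (A2), $J\ge J_S$.

\begin{lemma}\label{duality}
(i) The infimum defining $V_S(p)$ is attained with all $|\beta_i|\le\kappa$.

(ii) If $p$ is supported on a finite set $F$, it is attained with $\beta_i\in\mathcal C_i:=\{\mu\phi_{\theta_i}:\mu\in\Delta(F)\}$, and some encoder satisfies $J_S(\cE,p)=V_S(p)$.
\end{lemma}

\begin{proof}
We have $\ell_{\theta,\beta}=u_\theta-\frac12|\phi_\theta|^2+\frac12|\beta-\phi_\theta|^2$. Hence, projecting $\beta_i$ onto a compact convex set that contains $\phi_{\theta_i}(x)$ for $p$-almost every $x$ cannot increase $p\psi_{S,\beta}$. Both attainment claims follow by compactness.

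In case (ii), the function $\sum_{x,i}p(x)\cE(i|x)\ell_{\theta_i,\beta_i}(x)$ is linear in $\cE$ and convex in $\beta\in\prod_i\mathcal C_i$. Its maximum over $\cE$ is $p\psi_{S,\beta}$. By \eqref{square}, its minimum over $\beta$ is $J_S(\cE,p)$. The minimax theorem completes the proof.
\end{proof}

In the general model, the algorithm collects the prototypes $\theta(\hat\mu_i)$ of all groups from the $R$ runs into a codebook $S$. It then uses
\begin{equation}\label{genrule}
e_t(x)=\arg\max_i\ell_{\theta_i,\beta_{ti}}(x),
\end{equation}
where $\beta_{ti}$ is the mean of $\phi_{\theta_i}(X_s)$ over those $s<t$ assigned to $i$, and is $0$ if there are none. In case (a), this is \eqref{rule} with $\beta_{ti}=y_i-a_i$.

\begin{theorem}\label{general}
Under Assumption \ref{ass}, there is a $C_1=C_1(\kappa)$ such that every training procedure satisfies
\[
\E\,J(\hat\cE,p)\ge\E[T]-C_1\E[N]\log^4n/n.
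\]
If the procedure maximizes $T-\tau N$ with $\tau=2C_1\log^4n/n$, then
\[
\E\,J(\hat\cE,p)\ge V_K(p)-C(\kappa)K\log^4n/n\qquad\text{for every }K.
\]
\end{theorem}

Adding an affine function to $W$ shifts $J$, $V$, $V_K$, and $\E[T]$ by the same constant. It changes neither \eqref{rule} nor the maximizers of $T-\tau N$. After this normalization and division by $\Lambda$, Lemma \ref{models}(a) applies. Thus, Theorem \ref{general} implies Theorems \ref{transfer} and \ref{oracle}.

\section{Proof of Theorem \ref{general}}\label{sec-main}

In this section, $C$ denotes constants that depend only on $\kappa$.

\subsection{The Entropy of Prices}

In high dimension, bounded linear functions have entropy of order $b^{-2}$ at scale $b$. Prices have entropy of order only $b^{-1}$, because their parameters are determined by averages of the data. This saving is what makes a dimension-free fast rate possible.

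We use the dual Sudakov inequality (\cite{PT}; see also \cite[Section 3.3]{LT}). For any seminorm $\|\cdot\|_*$ on a Euclidean space and a standard Gaussian vector $\gamma$, a Euclidean ball of radius $s$ can be covered by at most $\exp(C_0s^2(\E\|\gamma\|_*)^2/b^2)$ balls of $\|\cdot\|_*$-radius $b$. The constant $C_0$ is absolute.

\begin{lemma}\label{entropy}
Let $F\subset\cX$ be finite and $0<b\le\kappa^2$. There is a set of at most $\exp(C\log(2|F|)/b)$ functions that approximates, within $b$ uniformly on $F$, every price $\ell_{\theta,\beta}$ with $\theta=\theta(\mu)$, $\beta=\mu'\phi_\theta$, and $\mu,\mu'\in\Delta(F)$.
\end{lemma}

\begin{proof}
Let $\mu_k,\mu'_k$ be the empirical measures of $k$ independent draws from $\mu,\mu'$. By (A1), $\E|\mu_k\phi_\theta|^2\le\kappa^2/k$. Likewise, $\E|\mu'_k\phi_\theta-\beta|^2\le\kappa^2/k$. Fix realizations that satisfy these bounds, and set $\theta_0=\theta(\mu_k)$ and $\beta_0=\mu_k'\phi_{\theta_0}$. By (A2) and (A3), $w=(\theta,\beta)$ lies within $C/\sqrt k$ of $w_0=(\theta_0,\beta_0)$. There are at most $|F|^{2k}$ possible centers $w_0$.

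By (A3), the first two derivatives of $w\mapsto\ell_w(x)$ are bounded on $\Theta\times\{|\beta|\le\kappa\}$. Therefore,
\[
|\ell_w(x)-\ell_{w_0}(x)-\ip{w-w_0}{\nabla_w\ell_{w_0}(x)}|\le C/k.
\]
Choose $k$ of order $1/b$ so that the right side is at most $b/2$. The seminorm $\|v\|_*=\max_{x\in F}|\ip v{\nabla_w\ell_{w_0}(x)}|$ satisfies $\E\|\gamma\|_*\le C\sqrt{\log(2|F|)}$. Since $|w-w_0|^2\le Cb$, the dual Sudakov inequality covers the linear terms within $b/2$ by $\exp(C\log(2|F|)/b)$ functions. Multiplying by the number of centers proves the claim.
\end{proof}

\subsection{Merging Codebooks}

The next lemma says that, up to a small error, each new run closes one eighth of the gap between the training score and the value of the current codebook.

\begin{lemma}\label{merge}
Let $p$ be supported on a finite set $F$, and let $S$ be a fixed codebook of prototypes of measures in $\Delta(F)$. Run the procedure on $m\ge2$ observations from $p$, and let $S^+$ be $S$ with the $N$ new prototypes appended. Then
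\[
\E[T]-V_S(p)\le8\big(\E V_{S^+}(p)-V_S(p)\big)+C\big(|S|+\E[N]\big)\frac{\log(2|F|)\log m}{m}.
\]
\end{lemma}

\begin{proof}
Let $\cE$ be the encoder for $S$ from Lemma \ref{duality}(ii), with probabilities $q_i$ and posteriors $\mu_i$, and set $\beta_i^0=\mu_i\phi_{\theta_i}$. Sums over $i$ below run over the codes with $q_i>0$. For the analysis only, give each observation $X_j$ a label $I_j$ drawn independently from $\cE(\cdot|X_j)$. Let $P$ be the law of $(X_1,I_1)$, and let $P_m$ be the empirical measure of the $m$ pairs.

Let $\beta$ be the minimizer for $S^+$ from Lemma \ref{duality}(ii); it depends on the sample. Write $\psi=\psi_{S^+,\beta}$ and $d_i=\beta_i-\beta_i^0$, and define
\[
f_0(x,i)=\ell_{\theta_i,\beta_i^0}(x),\qquad f(x,i)=\ell_{\theta_i,\beta_i}(x),\qquad g(x,i)=\psi(x)-f(x,i).
\]
Then $0\le g\le6\kappa^2$ and $(f-f_0)(x,i)=\frac12|d_i|^2-\ip{d_i}{\phi_{\theta_i}(x)-\beta_i^0}$. Since $Pf_0=V_S(p)$,
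\begin{equation}\label{gain}
V_{S^+}(p)-V_S(p)=Pg+\tfrac12\sum_iq_i|d_i|^2.
\end{equation}
By (A1) and \eqref{square}, the empirical distribution $\hat\mu$ of each new group satisfies $\bar W(\hat\mu)\le\hat\mu\psi$. Hence,
\begin{equation}\label{three}
T\le P_m\psi=P_mf_0+P_m(f-f_0)+P_mg.
\end{equation}
The first term has expectation $V_S(p)$. We bound the other two by the two parts of \eqref{gain}.

\emph{The second term.} Let $\hat q_i=P_m\{I=i\}$ and $\zeta_i=P_m[\one_{I=i}(\phi_{\theta_i}-\beta_i^0)]$. Since $|d_i|\le2\kappa$,
\begin{align*}
P_m(f-f_0)&=\sum_i\big(\tfrac12\hat q_i|d_i|^2-\ip{d_i}{\zeta_i}\big)\\
&\le\sum_i\Big(\tfrac32q_i|d_i|^2+2\kappa^2(\hat q_i-2q_i)_++\frac{|\zeta_i|^2}{2q_i}\Big).
\end{align*}
The vector $\zeta_i$ is an average of independent centered terms, so $\E|\zeta_i|^2\le\kappa^2q_i/m$. Also, $(\hat q_i-2q_i)_+\le(\hat q_i-q_i)^2/(4q_i)$, whose expectation is at most $1/(4m)$. Thus,
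\begin{equation}\label{second}
\E P_m(f-f_0)\le\tfrac32\,\E\sum_iq_i|d_i|^2+\kappa^2|S|/m.
\end{equation}

\emph{The third term.} Let $b$ range over $6\kappa^22^{-k}$ for $k=1,\dots,\lceil\log_2m\rceil$. Summing geometric series gives
\begin{equation}\label{layers}
g\le\frac{6\kappa^2}m+\sum_bb\,\one_{g>b},\qquad\sum_bb\,\one_{g>b/2}\le4g.
\end{equation}
Fix $b$. Replace each of the $|S^+|$ prices in $g$ by its approximation within $b/8$ from Lemma \ref{entropy}. The resulting function $\tilde g$ is within $b/4$ of $g$, so the set $U=\{\tilde g>3b/4\}$ satisfies
\[
\{g>b\}\subset U\subset\{g>b/2\}.
\]
When $|S^+|=M$, this set belongs to a deterministic family $\mathcal U_M$ of at most $e^{MH_b}$ sets, where $H_b=C\log(2|F|)/b$. For any fixed set $U'$,
\[
\E\exp\big(m(P_mU'-2PU')\big)=\big[(1+(e-1)PU')\,e^{-2PU'}\big]^m\le1.
\]
It follows that
\[
Y_b=\sum_{M>|S|}\ \sum_{U'\in\mathcal U_M}\exp\big(m(P_mU'-2PU')-M(H_b+1)\big)
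\]
has $\E Y_b\le1$, and hence $\E\log Y_b\le0$. The realized set satisfies
\[
m(P_mU-2PU)\le|S^+|(H_b+1)+\log Y_b.
\]
Therefore, $\E P_m\{g>b\}\le2\,\E P\{g>b/2\}+\E|S^+|(H_b+1)/m$. Multiply by $b$, sum over $b$, and use \eqref{layers} to get
\begin{equation}\label{third}
\E P_mg\le8\,\E Pg+C\,\E|S^+|\,\frac{\log(2|F|)\log m}m.
\end{equation}
Substituting \eqref{second} and \eqref{third} into \eqref{three} and comparing with \eqref{gain} proves the lemma.
\end{proof}

\begin{proposition}\label{merged}
For every $p$, the codebook $S$ formed from the $R$ runs satisfies
\[
\E V_S(p)\ge\E[T]-C\,\E[N]\,R\log^2n/m.
\]
\end{proposition}

\begin{proof}
First, suppose that $p$ is supported on at most $n^3$ points. Let $v_r$ be the expected value of the codebook formed from the first $r$ runs. Apply Lemma \ref{merge} conditionally on those runs. For $1\le r<R$, we obtain
\[
\E[T]-v_r\le8(v_{r+1}-v_r)+\eta,\qquad\eta=C\,\E[N]\,R\log^2n/m.
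\]
Equivalently, $\E[T]-\eta-v_{r+1}\le\frac78(\E[T]-\eta-v_r)$. Since $\E[T]-v_1\le C$ and $(7/8)^{R-1}\le2/n$, the claim follows.

For general $p$, draw $n^3$ independent points and let $p'$ be their empirical measure. Form the $Rm\le n$ training observations by sampling indices uniformly with replacement, and write $\E'$ for expectation in this experiment. The first case, applied conditionally on $p'$, gives
\[
\E'V_S(p')\ge\E'[T]-C\,\E'[N]\,R\log^2n/m.
\]
Let $\beta$ be a minimizer for $(S,p)$ from Lemma \ref{duality}(i). Condition on the sampled indices, the corresponding points, and the procedure's randomness. The remaining points, of which there are at least $n^3-n$, are still independent with law $p$. Thus,
\[
\E'V_S(p')\le\E'[p'\psi_{S,\beta}]\le\E'V_S(p)+6\kappa^2/n^2.
\]
With probability at least $1-1/n$, no index is repeated. Given this event, the training observations are independent with law $p$. Replacing $\E'$ by $\E$ therefore changes the expectations of $T$ and $V_S(p)$ by at most $C/n$, and that of $N$ by at most $m/n\le\E[N]$.
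\end{proof}

\subsection{Calibration}

\begin{proposition}\label{calibration}
For a fixed codebook $S$ of length $M$, the encoder obtained from \eqref{genrule} with $m\ge2$ observations satisfies
\[
\E J_S(\hat\cE,p)\ge V_S(p)-CM\log m/m.
\]
\end{proposition}

\begin{proof}
Let $I_t=e_t(X_t)$. Let $n_i$ and $\hat\mu_i$ be the size and empirical distribution of the group assigned to $i$, and set $\Phi=\sum_in_iQ_{\theta_i}(\hat\mu_i)$. Suppose that a group has size $k$ and that the mean of $\phi_{\theta_i}$ over it is $\beta$. By direct calculation, adding $x$ to this group changes $\Phi$ by
\[
\ell_{\theta_i,\beta}(x)-\frac{|\phi_{\theta_i}(x)-\beta|^2}{2(k+1)}.
\]
At time $t$, the first term equals $\psi_{S,\beta_t}(X_t)$. Its conditional expectation given the past is at least $V_S(p)$. At the end of the pass, we therefore have
\begin{equation}\label{online}
\E\Phi\ge mV_S(p)-2\kappa^2M(1+\log m).
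\end{equation}

It remains to pass from the realized groups to the population cells of $\hat\cE$. Let $\beta^*$ be a minimizer from Lemma \ref{duality}(i), and set
\[
\delta_{ti}=\one_{I_t=i},\qquad\xi_{ti}=\delta_{ti}\big(\phi_{\theta_i}(X_t)-\beta_i^*\big),\qquad r_t=\ell_{\theta_{I_t},\beta^*_{I_t}}(X_t).
\]
A bar over these variables denotes conditional expectation given $X_1,\dots,X_{t-1}$. Let $s_i=\sum_t\xi_{ti}$, $\bar s_i=\sum_t\bar\xi_{ti}$, and $\bar n_i=\sum_t\bar\delta_{ti}$. Under $\hat\cE$ and $p$, code $i$ has probability $\bar n_i/m$, and the posterior mean of $\phi_{\theta_i}-\beta_i^*$ is $\bar s_i/\bar n_i$. By \eqref{square},
\begin{equation}\label{twoforms}
\Phi=\sum_tr_t-\sum_i\frac{|s_i|^2}{2n_i},\qquad
mJ_S(\hat\cE,p)=\sum_t\bar r_t-\sum_i\frac{|\bar s_i|^2}{2\bar n_i}.
\end{equation}
Since $\bar r_t\le p\psi_{S,\beta^*}=V_S(p)$, both
\[
mV_S(p)-\E\sum_t\bar r_t\qquad\text{and}\qquad\E\sum_i\frac{|s_i|^2}{2n_i}
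\]
are non-negative. By \eqref{online}, each is at most $CM\log m$. In view of \eqref{twoforms}, it suffices to prove
\begin{equation}\label{compare}
\E\frac{|\bar s_i|^2}{\bar n_i}\le6\,\E\frac{|s_i|^2}{n_i}+C\log m.
\end{equation}

Using $|\bar s_i|\le2\kappa\bar n_i$, we get
\begin{align*}
\frac{|\bar s_i|^2}{\bar n_i}
&=\frac{3|\bar s_i|^2}{\bar n_i+n_i+1}+\frac{|\bar s_i|^2(1+n_i-2\bar n_i)}{\bar n_i(\bar n_i+n_i+1)}\\
&\le\frac{6|s_i|^2}{n_i}+\frac{6|s_i-\bar s_i|^2}{1+\bar n_i}+4\kappa^2e^{n_i-2\bar n_i}.
\end{align*}
Each factor $e^{\delta_{ti}-2\bar\delta_{ti}}$ has conditional expectation at most one, so $\E e^{n_i-2\bar n_i}\le1$. For the middle term, let $D_t=\sum_{s\le t}(\xi_{si}-\bar\xi_{si})$ and $h_t=1+\sum_{s\le t}\bar\delta_{si}$. The sequence $h_t$ is non-decreasing, and $h_t$ is known at time $t-1$. Hence,
\[
\E\frac{|D_t|^2}{h_t}\le\E\frac{|D_{t-1}|^2}{h_{t-1}}+4\kappa^2\,\E\frac{h_t-h_{t-1}}{h_t}.
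\]
Summing over $t$ gives $\E[|D_m|^2/h_m]\le4\kappa^2\log(1+m)$, which proves \eqref{compare}.
\end{proof}

\subsection{Last Step of the Proof}

The last block is independent of $S$, and $\E[M]=R\,\E[N]$. Since $J\ge J_S$ and $R/m\le C\log^2n/n$, Propositions \ref{merged} and \ref{calibration} give the first claim of Theorem \ref{general}.

For the second, take an encoder $\cE$ with at most $K$ codes and posteriors $\mu_i$, and let $\theta_i=\theta(\mu_i)$. Partition a block by drawing a label from $\cE$ for each observation. By (A2), the training score of this partition is at least $\sum_i(m_i/m)Q_{\theta_i}(\hat\mu_i)$. Given the labels, group $i$ consists of $m_i$ independent draws from $\mu_i$. By (A1), for $m_i\ge1$ the conditional expectation of $Q_{\theta_i}(\hat\mu_i)$ is at least $\bar W(\mu_i)-\kappa^2/(2m_i)$. The maximizing partition therefore satisfies
\[
\E[T-\tau N]\ge J(\cE,p)-\frac{\kappa^2K}{2m}-\tau K.
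\]
By the first claim, $\E J(\hat\cE,p)\ge\E[T-\tau N]$. Taking the supremum over $\cE$ completes the proof. \qed

\section{The Optimal Feature Manifold: Proof of Theorem \ref{upper}}\label{sec-upper}

Write $\epsilon=\log^4n/n$. Every encoder has score within $\Lambda/2$ of $W(\E X)$, so the regret never exceeds $\Lambda$. We may therefore assume that the radii $r$ chosen below are at most one.

\begin{proof}[Proof of (i)]
Let $A\in\Xi$ be the optimal output, and let $I$ be the index of the first covering ball that contains $A$. Then $I$ is a code with $K\le\Gamma r^{-\nu}$ values, and $\E[X|I]=\E[A|I]$. Taylor's inequality at $\E[A|I]$ gives
\[
V(p)-V_K(p)\le\tfrac\Lambda2\,\E|A-\E[A|I]|^2\le\Lambda r^2/2.
\]
Apply Theorem \ref{oracle} with $r=(\Gamma\epsilon)^{1/(\nu+2)}$.
\end{proof}

\begin{proof}[Proof of (ii)]
We repeat the manifold argument of \cite{MXD}, keeping track of its uniformity in $p$. For $a_1,a_2\in\Xi$,
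\begin{equation}\label{midpoint}
W\big(\tfrac{a_1+a_2}2\big)\le\tfrac12\big(W(a_1)+W(a_2)\big).
\end{equation}
Otherwise, pooling equal small masses of outputs near $a_1$ and $a_2$ into a new code would raise the score.

Fix a point $a$ with $\nu_+(D^2W(a))\le\nu$, and let $\Pi_a$ project onto the non-negative eigenspace of $D^2W(a)$. By continuity, there is a $\gamma>0$ such that $D^2W\preceq(\Lambda+2\gamma)\Pi_a-\gamma I$ on a ball around $a$. Let $a_1,a_2\in\Xi$ lie in this ball. By \eqref{midpoint}, the second derivative of $W$ along the segment joining them is non-negative somewhere. Hence,
\[
\gamma|a_1-a_2|^2\le(\Lambda+2\gamma)|\Pi_a(a_1-a_2)|^2.
\]
Since $\Pi_a$ has rank at most $\nu$, this part of $\Xi$ can be covered by $C(W,a)r^{-\nu}$ balls of radius $r$. Finitely many such neighborhoods cover $\Xi$. If the eigenvalue bound holds on all of $B$, we cover $B$ instead, and the cover does not depend on $p$.
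\end{proof}

\begin{proof}[Proof of (iii)]
Let $\alpha_1,\dots,\alpha_K$ be the points of norm at most $2$ in a cubic grid of mesh $r/\sqrt\nu$ in the range of $\Pi$. They form an $r$-net of $\Pi B$, and a volume comparison gives $K\le(C_2/r)^\nu$ for an absolute constant $C_2$. By \eqref{split}, the functions
\[
W_i(a)=W(a)-\tfrac\Lambda2|\Pi a-\alpha_i|^2
\]
are concave. They have $2\Lambda$-Lipschitz gradients and satisfy $W-\Lambda r^2/2\le\max_iW_i\le W$.

Consider the following one-pass training procedure. Keep the size $m_i$ and mean $y_i$ of each group, with $y_i=0$ for an empty group. Assign the next point $x$ to a group that attains
\[
\psi(x)=\max_i\big\{W_i(y_i)+\ip{\nabla W_i(y_i)}{x-y_i}\big\}.
\]
The function $\psi$ is convex and is at least $W-\Lambda r^2/2$ on $B$. Jensen's inequality thus gives $p\psi\ge V(p)-\Lambda r^2/2$. By Taylor's inequality, the assignment raises $\sum_im_iW_i(y_i)$ by at least $\psi(x)-4\Lambda/(m_i+1)$. Summing over the block, we get
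\[
\E[T]\ge V(p)-\Lambda r^2/2-4\Lambda K(1+\log m)/m.
\]
Take $r=C_2\epsilon^{1/(\nu+2)}$, so that $N\le K\le\epsilon^{-\nu/(\nu+2)}\le n$. Theorem \ref{transfer} now gives the stated regret. Training and calibration each use $O(nKL)$ operations, and each observation changes only one tangent plane.
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{sec-lower}

\subsection{A Family of Distributions}

Let $a_0$ be the given point. Subtracting an affine function does not affect regret, so we assume that $\nabla W(a_0)=0$. We work in the affine subspace through $a_0$ spanned by $\nu$ orthonormal eigenvectors with positive eigenvalues and one with a negative eigenvalue. Its coordinates, centered at $a_0$, are $a=(a^+,a^-)\in\R^\nu\times\R$.

By the implicit function theorem, the equation $\partial W/\partial a^-=0$ defines a $C^1$ function $a^-=f(a^+)$ near zero, with $f(0)=0$ and $Df(0)=0$. The function $w(a^+)=W(a^+,f(a^+))$ has gradient $\nabla_{a^+}W(a^+,f(a^+))$. It is therefore $C^2$, with a positive definite Hessian at zero. Set $h(a)=a^--f(a^+)$.

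Choose $\rho,c_0>0$ so that the box $[-\rho,\rho]^\nu\times[-2\rho,2\rho]$ lies in the interior of $B$ and, on this box,
\[
|f|\le\rho,\qquad|Df|\le1,\qquad D^2w\succeq2c_0I,\qquad W(a)\le w(a^+)-c_0h(a)^2.
\]
For any $p$ on the box and any encoder with output $A=\E[X|Z]$, strong convexity of $w$ gives
\begin{equation}\label{twolosses}
J(\cE,p)\le\E w(X^+)-c_0\big(\E|X^+-A^+|^2+\E h(A)^2\big).
\end{equation}

Let $\delta\le\rho/16$ and $\varepsilon\le1/2$. In $\delta\mathbb Z^\nu\cap[-\rho,\rho]^\nu$, choose $K\ge(\rho/2\delta)^\nu$ disjoint pairs of neighboring points $s_{j,+},s_{j,-}$. For $\sigma\in\{0,1\}^K$, define $p_\sigma$ by taking $X^+$ uniform on these $2K$ points and
\[
X^-=f(X^+)+\rho\xi,\qquad\xi\in\{-1,1\},\qquad\E[\xi\,|\,X^+=s_{j,\pm}]=\pm\varepsilon\sigma_j.
\]
An encoder that knows $\sigma$ can reveal $X^+$ on the pairs with $\sigma_j=0$, and reveal only $j$ on the others. In the first case, its output is $(X^+,f(X^+))$. In the second, the biases cancel, and the output is the midpoint of the two points $(s_{j,\pm},f(s_{j,\pm}))$. These are at most $\sqrt2\,\delta$ apart, so
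\begin{equation}\label{informed}
V(p_\sigma)\ge\E w(X^+)-\frac{\Lambda\delta^2}4\cdot\frac1K\sum_j\sigma_j.
\end{equation}

\subsection{The Cost of Resolution}

Draw the $\sigma_j$ independently, each equal to one with probability
\[
\pi=\min\{1/32,\ c_0/(64\Lambda)\}.
\]
In the next lemma, expectations are over $\sigma$, the training of the encoder on a sample from $p_\sigma$, and a new observation with its code.

\begin{lemma}\label{dichotomy}
Suppose that $n\varepsilon^2\le K/128$. If a learner satisfies $\E|X^+-A^+|^2\le\delta^2/128$, then $\E h(A)^2\ge\pi\rho^2\varepsilon^2/200$.
\end{lemma}

\begin{proof}
First, fix $\sigma$ and an encoder, and let $\E_z$ be the posterior expectation given the code $z$. Call $z$ \emph{good} if
\[
\E_z|X^+-A^+|^2\le\delta^2/32\qquad\text{and}\qquad|h(A)|\le\rho\varepsilon/8.
\]
At most one grid point lies at distance less than $\delta/2$ from $A^+$. By Chebyshev's inequality, a good code therefore gives posterior mass at least $7/8$ to a single grid point. Call the code \emph{$j$-good} if this point belongs to pair $j$. Call a code \emph{$j$-bad} if pair $j$ has posterior mass above $1/2$ and $|h(A)|\ge\rho\varepsilon/5$. Let $g_j(\sigma,\cE)$ and $b_j(\sigma,\cE)$ be the probabilities of these two events. Since pair $j$ has mass $1/K$, we have $g_j\le2/K$.

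Suppose that $\sigma_j=0$, and let $\sigma'$ be $\sigma$ with this entry changed to one. Then $dp_{\sigma'}/dp_\sigma=1+\varepsilon\chi\xi$, where $\chi=\pm1$ when $X^+=s_{j,\pm}$ and $\chi=0$ otherwise. By Bayes' rule, the outputs of the same code under $\sigma'$ and $\sigma$ satisfy
\[
A'-A=\frac{\varepsilon\,\E_z[\chi\xi(X-A)]}{1+\varepsilon\,\E_z[\chi\xi]},
\]
and the denominator lies in $[1/2,3/2]$. Let $z$ be $j$-good under $\sigma$. Then $|A'^+-A^+|\le\varepsilon\delta\le\rho\varepsilon/16$ and $|\E_z\chi|\ge3/4$. From $X^--A^-=\rho\xi+f(X^+)-f(A^+)-h(A)$, we get
\[
|\E_z[\chi\xi(X^--A^-)]|\ge\tfrac34\rho-\delta-\tfrac18\rho\varepsilon\ge\tfrac58\rho.
\]
Consequently,
\[
|h(A')|\ge|A'^--A^-|-|A'^+-A^+|-|h(A)|\ge\big(\tfrac5{12}-\tfrac1{16}-\tfrac18\big)\rho\varepsilon\ge\rho\varepsilon/5.
\]
The posterior mass of pair $j$ under $\sigma'$ is at least $7/9$, so $z$ is $j$-bad under $\sigma'$. Since the likelihood ratio is at least $1/2$, we conclude that $b_j(\sigma',\cE)\ge g_j(\sigma,\cE)/2$.

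Now let the encoder be learned. The $\chi^2$-divergence of $p_{\sigma'}$ from $p_\sigma$ is $\varepsilon^2/K$, and it bounds the relative entropy. By Pinsker's inequality, the two laws of the training sample are within $\sqrt{n\varepsilon^2/(2K)}\le1/16$ in total variation. Using $g_j\le2/K$ twice,
\[
\E[b_j\,|\,\sigma_j=1]\ge\tfrac12\Big(\E[g_j\,|\,\sigma_j=0]-\frac1{8K}\Big)\ge\tfrac12\Big(\E g_j-\frac{2\pi}K-\frac1{8K}\Big).
\]
We may assume that $\E h(A)^2\le\rho^2\varepsilon^2/256$, since otherwise there is nothing to prove. By Markov's inequality, the code is then good with probability at least $1/2$; that is, $\sum_j\E g_j\ge1/2$. Hence, $\sum_j\E b_j\ge\pi/8$. A code is $j$-bad for at most one $j$, so $\E h(A)^2\ge(\rho\varepsilon/5)^2\pi/8$.
\end{proof}

\subsection{Last Step of the Proof}

Set $\varepsilon^2=200\delta^2/(128\pi\rho^2)$ and $\delta=c_1n^{-1/(\nu+2)}$. For a small enough $c_1=c_1(W)$, the conditions $\delta\le\rho/16$, $\varepsilon\le1/2$, and $n\varepsilon^2\le K/128$ hold for all $n$. By \eqref{twolosses}, \eqref{informed}, and Lemma \ref{dichotomy}, the regret of any learner, averaged over $\sigma$, is at least
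\[
c_0\delta^2/128-\Lambda\pi\delta^2/4\ \ge\ c_0\delta^2/256.
\]

To obtain smooth densities, let $p'_\sigma$ be the law of $X'=X+\eta$, where $\eta$ is independent and has a $C^\infty$ density supported in a ball of small radius $t$ in $\R^L$. For any code, the conditional means of $X$ and $X'$ differ by at most $t$. Composing an encoder with the conditional law of $X$ given $X'$ shows that $V(p'_\sigma)\ge V(p_\sigma)-O(t)$. Conversely, a learner for $p'_\sigma$ becomes a learner for $p_\sigma$ if we add noise to its sample and to each new input. This changes its score by $O(t)$. Taking $t$ to be a small multiple of $\delta^2$ completes the proof. \qed

\medskip
The same family shows the cost of excess resolution. Let $\delta$ be smaller than a sufficiently small multiple of $n^{-1/(\nu+2)}$, and take $\varepsilon^2=\min\{1/4,K/(128n)\}$. By Lemma \ref{dichotomy}, every learner with $\E|X^+-A^+|^2\le\delta^2/128$ has average regret at least
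\[
\pi\big(c_0\rho^2\varepsilon^2/200-\Lambda\delta^2/4\big)\ \ge\ c(W)\min\{1,1/(n\delta^\nu)\}.
\]
The informed encoder behind \eqref{informed} has $\E|X^+-A^+|^2=\pi\delta^2/4\le\delta^2/128$, and by \eqref{twolosses} its average regret is at most $\Lambda\pi\delta^2/4$.

\end{document}
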